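\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\one{\mathbf{1}}
\def\CC{\mathsf{C}}
\def\Oc{\mathcal{O}}
\def\eqd{\overset{\mathrm{def}}{=}}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Fundamental Limits of Coordination under Poisson Observations: A Capacity Theorem for Global Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how rare an event can be if selfish agents are to coordinate on it from noisy counts. The setting is a \textit{Global Game} among a fixed number of agents or infinite populations, with continuous nondecreasing benefits and an action that is unprofitable when taken alone. The state has i.i.d.\ Gamma components of integer shape, observed through Poisson channels. As the signal-to-noise ratio $m$ grows, a sharp transition occurs at an explicit constant $\CC$, the \textit{coordination capacity}. If the action has a prohibitive cost outside an event of probability $e^{-Rm}$ with $R>\CC$, then inaction is the only Bayesian Nash equilibrium, whatever the event and however many sensors are used. If $0<R<\CC$, threshold policies on a single sensor form an active equilibrium for an event of that probability. For homogeneous agents, $\CC$ is positive exactly when the action is strictly Laplacian, and it is then also the growth exponent of the number of tasks that an equilibrium can support. For such agents we also find the exact limit of the best agreement probability among policies that activate with probability at most $e^{-Rm}$.
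\end{abstract}

\section{Introduction}

Many collective actions are meant to be rare. A bacterial colony should express a costly gene only under exceptional conditions, and a robot swarm with a large repertoire of tasks performs each of them seldom. Rarity is an obstacle to coordination. An agent that counts an unusually large number of molecules or photons attributes part of the excess to noise, and so expects the others to have counted less. It may be almost sure that the time to act has come, and still doubt that the others will join. In communication, the effect of noise is overcome by processing many observations jointly. It is natural to ask whether many sensors and elaborate decision rules can do the same for coordination.

Vasconcelos and Touri \cite{VT25} formulated a Global Game with a Gamma prior and Poisson observations, and studied its threshold equilibria. They left open the fundamental limits of coordination at a given noise level, and proposed extensions to networks and to multiple tasks. In this paper we find such limits in the regime of large counts. For identical agents with benefit function $b$ and cost $\gamma$, where $b(0)<\gamma<\int_0^1b$, the answer is the positive solution $\CC$ of
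\begin{equation}\label{eq:intro}
\EE\Big[b\big(\Phi(\xi-\sqrt{\CC})\big)\Big]=\gamma ,
\end{equation}
where $\xi$ is standard normal with distribution function $\Phi$. At signal-to-noise ratio $m$, the agents can act in equilibrium on events of probability as small as $e^{-(\CC+o(1))m}$, and on no rarer ones. The number of tasks they can sustain is $e^{(\CC+o(1))m}$.

\subsection{Global Games and the Limits of Agreement}

In a Global Game with small noise, an agent at the threshold believes that the fraction of active agents is uniformly distributed. Activation is selected when it pays under this \textit{Laplacian} belief \cite{CvD93,MS03}. Heterogeneous agents are treated by comparing translates of a vector of thresholds \cite{FMP03}. The role of an agent's belief about its own rank is developed in \cite{MSY16}, and its dependence on the tails of a scalar prior in \cite{MY19}. Our analysis of threshold policies follows these ideas. The converse needs a different method, because an arbitrary policy on many sensors has no threshold and no distinguished direction of translation.

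A set of signals on which activation sustains itself is a form of \textit{evident event} \cite{MSa89}. With finitely many states and signals, repeated observations create such events \cite{CEMS08}, at rates found in \cite{FII23}. A network version appears in \cite{RTZ26}. Here the state is continuous and of unbounded dimension, and we ask how small an evident event can be.

For the scalar Gaussian game, \cite{VT23} uses Fano's inequality to bound the probability of matching an omniscient agent. Information-theoretic limits are again listed as future work in \cite{PTV26}. Agreement between agents \textit{without incentives} has been studied through noise stability and hypercontractivity, for Gaussian and binary sources \cite{Bor85,MORSS06,BM11}. The closest result is that of Bogdanov and Mossel \cite{BM11} on agreeing on many bits. Such results control the \textit{average} belief of an active agent. Equilibrium constrains the belief at \textit{every} active signal, and Section~\ref{sec:numerics} shows that the two limits differ. We know of no earlier sharp, dimension-free bound on the rarity of equilibrium actions, even for Gaussian signals.

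\subsection{Contributions}

All results assume i.i.d.\ Gamma states of integer shape, a fixed number of agents or populations, and $m\to\infty$.

\begin{enumerate}
\item We prove a converse for arbitrary continuous nondecreasing benefits, including directed networks, and for unequal observation rates. It is uniform over the number of sensors, the nonnegative cost functions and the policies (Theorem~\ref{thm:converse}).

\item We show that threshold policies on one sensor attain this bound. This gives the capacity theorem (Theorem~\ref{thm:capacity}).

\item For homogeneous agents, we find the exact limit of the best agreement probability at each exponential level of rarity (Theorem~\ref{thm:efficiency}), and we show that the capacity governs the number of tasks used in equilibrium (Theorem~\ref{thm:tasks}).
\end{enumerate}

The converse rests on a special feature of the Gamma-Poisson model. One step of reasoning about another agent's belief is exactly one step of an Ornstein--Uhlenbeck process. We use this process to turn an arbitrary activation set into a function that is almost linear at the scale of the noise. Along this function every agent faces a scalar game. Iterating the scalar comparison shows that the process leaves the set slowly, and hypercontractivity then shows that the set is large.

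\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\PP$ and $\EE$ for probability and expectation. The Gamma law of shape $k$ and rate $\theta$ is $\mathcal{G}(k,\theta)$, and the Poisson law of mean $x$ is $\mathcal{P}(x)$. The variables $\xi,\xi'$ are standard normal, and $\chi_\nu$ is the norm of a standard normal vector in $\R^\nu$. The Frobenius norm is $\|\cdot\|_F$, and $W_2$ is the quadratic Wasserstein distance. The letter $C$ denotes constants that may change from line to line. They never depend on $m$, the number of sensors or the policies.

\subsection{Organization}

Section~\ref{sec:model} defines the model and its capacity. Section~\ref{sec:beliefs} studies beliefs about arbitrary policies. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:threshold} the capacity theorem. Section~\ref{sec:homog} treats efficiency and multiple tasks. Section~\ref{sec:QS} interprets the results for Quorum Sensing, and Section~\ref{sec:end} lists open problems.

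\section{System Model}\label{sec:model}

\subsection{The state and the observation signals}

The state $X=(X_1,\ldots,X_d)$ has independent $\mathcal{G}(k,\theta)$ components, where $k\geq1$ is an integer. Agent $i\in[n]$ has one sensor for each component, and observes $Y_i=(Y_{i1},\ldots,Y_{id})$. Given $X$, all counts are independent, with
\begin{equation}
Y_{i\ell}\sim\mathcal{P}(\lambda_iX_\ell),\qquad \lambda_i=\lambda/\sigma_i^2 .
\end{equation}
The constants $\sigma_i>0$ are relative noise levels. We call
\begin{equation}
m\eqd\lambda/\theta
\end{equation}
the \textit{signal-to-noise ratio}. When $\sigma_i=1$, it is the variance of $\lambda X_\ell$ divided by the mean variance of the counting noise, and the mean count is $km$. The signals in \cite{VT25} are the case $d=1$, $\sigma_i=1$.

\subsection{Activation policies and equilibria}

A policy $\mu_i:\Z_{\geq0}^d\to[0,1]$ gives the probability of activating at each signal. For a profile $\mu$, let
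\begin{equation}
v_i(x)\eqd\EE[\mu_i(Y_i)\mid X=x],\quad
\alpha(\mu)\eqd\sum_{i}\EE[\mu_i(Y_i)],
\end{equation}
and $v=(v_1,\ldots,v_n)$. Inaction has utility zero. The expected utility of activating at the signal $y$ is
\begin{equation}
\Delta_i(y)\eqd\EE\big[b_i(v(X))-c_i(X)\mid Y_i=y\big].
\end{equation}
The benefit $b_i:[0,1]^n\to[0,\infty)$ is continuous and nondecreasing, and the cost $c_i$ is measurable and nonnegative.

\begin{remark}
Consider $n$ individual agents whose benefits are nonnegative, nondecreasing functions of the others' actions. Given $X$, these actions are independent Bernoulli variables, and $b_i(v)$ is the expected benefit. This covers every directed network with nonnegative weights. An index $i$ may also stand for an infinite population with average policy $\mu_i$. Then $v_i(X)$ is its active fraction, and $b_i$ may depend on $v_i$.
\end{remark}

\begin{definition}[Viability and equilibrium]
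A profile is \textit{viable} if $\mu_i(y)>0$ implies $\Delta_i(y)\geq0$, for all $i$ and $y$. It is a \textit{Bayesian Nash equilibrium} (BNE) if, in addition, $\mu_i(y)<1$ implies $\Delta_i(y)\leq0$.
\end{definition}

\subsection{The coordination capacity}

Fix cost levels $\gamma_i>b_i(0)$, at which activating alone is unprofitable. From now on $n,k,\sigma_i,b_i,\gamma_i$ are fixed and $m$ is large. The dimension $d$, the costs $c_i$ and the policies may depend on $m$ in any way.

For $\zeta\geq0$ and $w\in\R^n$, define
\begin{equation}\label{eq:beta}
\beta_i(\zeta,w)\eqd\EE\,b_i\bigg(\Big(\Phi\Big(\frac{w_i-w_j+\sigma_i\xi}{\sigma_j}-\zeta\sigma_j\Big)\Big)_{j\in[n]}\bigg).
\end{equation}
Lemma~\ref{lem:threshold} will identify this as the benefit expected by agent $i$ at its threshold, when the thresholds have offsets $w$ and are reached with probability about $e^{-\zeta^2m}$.

\begin{definition}[Coordination capacity]
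The coordination capacity is $\CC\eqd(\zeta^\star)^2$, where
\begin{equation}
\zeta^\star\eqd\inf\big\{\zeta\geq0:\ \exists w\in\R^n\ \forall i,\ \beta_i(\zeta,w)<\gamma_i\big\}.
\end{equation}
\end{definition}

It is finite because $\beta_i(\zeta,w)\to b_i(0)$ as $\zeta\to\infty$.

We call the system \textit{homogeneous} if $\sigma_i=1$, $\gamma_i=\gamma$ and $b_i(t,\ldots,t)=b(t)$ for all $i$. In this case, let
\begin{equation}\label{eq:betah}
\beta(\zeta)\eqd\EE\,b\big(\Phi(\xi-\zeta)\big).
\end{equation}

\begin{proposition}\label{prop:homog}
In a homogeneous system, $\CC>0$ if and only if $\gamma<\int_0^1b$. In that case $\CC$ is the unique solution of \eqref{eq:intro}.
\end{proposition}

\begin{IEEEproof}
We have $\beta_i(\zeta,0)=\beta(\zeta)$. For any $w$, an agent with the largest $w_i$ has $\beta_i(\zeta,w)\geq\beta(\zeta)$. Hence $\zeta^\star=\inf\{\zeta\geq0:\beta(\zeta)<\gamma\}$. The function $\beta$ is continuous, $\beta(0)=\int_0^1b$, and $\beta$ is strictly decreasing unless $b$ is constant, in which case $\beta<\gamma$.
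\end{IEEEproof}

For $N$ agents with the linear benefit of \cite{VT25}, we have $b(t)=\frac gN(1+(N-1)t)$. Since $\EE\,\Phi(\xi-\zeta)=\Phi(-\zeta/\sqrt2)$,
\begin{equation}\label{eq:linear}
\CC=2\bigg[\Phi^{-1}\Big(\min\Big\{\frac{N\gamma/g-1}{N-1},\frac12\Big\}\Big)\bigg]^2 .
\end{equation}

\section{Beliefs and Their Structure}\label{sec:beliefs}

\subsection{A Gaussian representation}

Write $X_\ell=|Z_\ell|^2/(4\lambda)$, where $Z_1,\ldots,Z_d$ are independent $\mathcal{N}(0,2mI_{2k})$ vectors. Functions of $X$ become \textit{radial} functions of $Z\in\R^{2kd}$, that is, functions of the radii $|Z_1|,\ldots,|Z_d|$. Define
\begin{align}
T_if(z)&\eqd\EE[f(Y_i)\mid Z=z],\\
S_iF(y)&\eqd\EE[F(Z)\mid Y_i=y],\\
U_tF(z)&\eqd\EE\,F\Big(e^{-t/2m}z+\sqrt{2m(1-e^{-t/m})}\,W\Big),
\end{align}
where $W$ is a standard normal vector. Thus $U_t$ is the Ornstein--Uhlenbeck semigroup with generator $\mathcal{L}=\operatorname{tr}\nabla^2-\frac{z}{2m}\cdot\nabla$. It preserves radial functions and is reversible for the law of $Z$. Let
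\begin{equation}
\kappa_i^2\eqd\frac{2\lambda}{\lambda_i+\theta},\qquad h_i\eqd m\log\Big(1+\frac{\sigma_i^2}{m}\Big).
\end{equation}
As $m\to\infty$, $\kappa_i^2\to2\sigma_i^2$ and $h_i\to\sigma_i^2$. Put $\underline h=\frac12\min_i\sigma_i^2$ and $\bar h=\max_i\sigma_i^2$. We assume $m\geq\bar h$, so that $\underline h\leq h_i\leq\bar h$ and $\kappa_i^2\leq2\bar h$.

The next identity is classical. It is a form of the Laguerre diagonalization of the Poisson-Gamma Gibbs sampler \cite{DKS08}.

\begin{lemma}\label{lem:OU}
Given $Y_i=y$, the radii are independent and $|Z_\ell|\sim\kappa_i\chi_{2(k+y_\ell)}$. Moreover, $T_iS_i=U_{h_i}$ on radial functions.
\end{lemma}

\begin{IEEEproof}
The posterior of $X_\ell$ is $\mathcal{G}(k+y_\ell,\lambda_i+\theta)$, which is the first claim. Mixing $\chi^2_{2(k+y)}$ over $y\sim\mathcal{P}(\lambda_ix_\ell)$ gives the noncentral chi-square law with $2k$ degrees of freedom and noncentrality $2\lambda_ix_\ell$. The second claim follows from
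\begin{equation}\label{eq:match}
2\kappa_i^2\lambda_ix_\ell=e^{-h_i/m}|z_\ell|^2,\quad \kappa_i^2=2m(1-e^{-h_i/m}).
\end{equation}
\end{IEEEproof}

We use the Gaussian Poincar\'e and concentration inequalities and the following standard facts \cite{BGL14}. None depends on the dimension. First,
\begin{gather}
\nabla U_tF=e^{-t/2m}U_t\nabla F,\qquad |\nabla U_tF|^2\leq\frac{U_t(F^2)}{2t},\label{eq:grad}\\
|\nabla\log U_tF|^2\leq\frac{-\log U_tF}{t}\qquad\text{if }0<F\leq1.\label{eq:loggrad}
\end{gather}
To check the constants, note that $\nabla U_tF$ equals $(2m(e^{t/m}-1))^{-1/2}\EE[FW]$. Then use $|\EE[FW]|^2\leq\EE F^2$ and, for $0<F\leq1$, $|\EE[FW]|^2\leq2(\EE F)^2\log(1/\EE F)$. Second, with norms taken under the law of $Z$, Nelson's theorem \cite{Nel73} and Stein's maximal theorem \cite{Ste70} give
\begin{equation}\label{eq:nelson}
\|U_tF\|_{1+e^{t/m}}\leq\|F\|_2,\quad \Big\|\sup_{t\geq0}|U_tF|\Big\|_2\leq C\|F\|_2,
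\end{equation}
with $C$ an absolute constant.

\subsection{Beliefs about a smooth statistic}

When $d$ is large, many sensors have small counts, and the signal as a whole need not be close to Gaussian. However, a radial function with a small Hessian can depend only weakly on the small radii. This is enough for a normal approximation at \textit{every} signal.

\begin{lemma}\label{lem:normal}
Fix $\Lambda$. Let $G$ be smooth and radial, with $u\eqd|\nabla G|\leq\Lambda$ and $\|\nabla^2G\|_F\leq\delta$. The following hold as $\delta\to0$ and $m\to\infty$, uniformly in $d$, $G$, $y$ and $z$.
\begin{enumerate}
\item[(a)] Given $Y_i=y$, put $\bar u=S_iu(y)$. Then $u(Z)-\bar u\to0$ in $L^2$, and
\[
W_2\big(G(Z)-S_iG(y),\ \sigma_i\bar u\,\xi\big)\to0.
\]
\item[(b)] Given $Z=z$, put $\tilde u=|\nabla U_{h_i}G(z)|$. Then $S_iu(Y_i)-\tilde u\to0$ in $L^2$, and
\[
W_2\big(S_iG(Y_i)-U_{h_i}G(z),\ \sigma_i\tilde u\,\xi\big)\to0.
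\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:normal}.
\end{IEEEproof}

\subsection{The benefit estimate}\label{sec:step}

We now build statistics to which Lemma~\ref{lem:normal} applies. Comparison with smooth functions is familiar from the analysis of threshold dynamics in fixed dimension \cite{Eva93}. Here the comparison function will be built from the activation set itself.

Fix $\Lambda$. Let $F\leq1$ be radial with $\inf F>0$, and let $s\geq\max\{1,\bar h\}$. For $t\geq s$, put
\begin{equation}\label{eq:G}
\psi_t\eqd-\log U_tF,\quad G_t\eqd U_s\psi_t,\quad u_t\eqd|\nabla G_t|,
\end{equation}
and suppose that $|\nabla\psi_t|\leq\Lambda$ for all $t\geq s$. Applying \eqref{eq:grad} to each partial derivative of $\psi_t$ gives
\begin{equation}
u_t\leq\Lambda,\qquad\|\nabla^2G_t\|_F\leq\Lambda/\sqrt{2s}.
\end{equation}
In this subsection, $o(1)$ tends to zero as $\min\{s,m\}\to\infty$, uniformly in $d$, $F$, $t$ and the point of evaluation.

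\begin{lemma}\label{lem:drift}
Uniformly for $0\leq h\leq\bar h$ and $t\geq2s$,
\begin{align}
|\nabla U_hG_{t-h}-\nabla G_t|&=o(1),\label{eq:slope}\\
U_hG_{t-h}&\geq G_t+hu_t^2-o(1).\label{eq:drift}
\end{align}
\end{lemma}

\begin{IEEEproof}
The function $\psi_t$ has bounded spatial derivatives of all orders and satisfies $\partial_t\psi=\mathcal{L}\psi-|\nabla\psi|^2$. Hence
\[
U_h\psi_{t-h}-\psi_t=\int_0^hU_{h'}|\nabla\psi_{t-h'}|^2\,dh'\in[0,h\Lambda^2].
\]
Apply $U_s$. By \eqref{eq:grad}, the gradient of the result has norm at most $h\Lambda^2/\sqrt{2s}$, which proves \eqref{eq:slope}. By Jensen's inequality, \eqref{eq:grad} and \eqref{eq:slope},
\[
U_{s+h'}|\nabla\psi_{t-h'}|^2\geq|\nabla U_{h'}G_{t-h'}|^2\geq u_t^2-o(1).
\]
Integration over $h'$ proves \eqref{eq:drift}.
\end{IEEEproof}

For a tuple $E=(E_1,\ldots,E_n)$ of sets of signals, let
\begin{equation}
\hat b_i^E\eqd S_i\big[b_i(T_1\one_{E_1},\ldots,T_n\one_{E_n})\big].
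\end{equation}
This is the benefit that agent $i$ expects if each agent $j$ activates on $E_j$. The next lemma bounds it by the benefit in the scalar game.

\begin{lemma}\label{lem:step}
Fix $\zeta\geq0$, $w\in\R^n$ and $A>\zeta^2/4$, and put
\begin{equation}
H_{i,t}\eqd S_i(G_t+w_iu_t).
\end{equation}
Let $t\geq2s$ and $D\in\R$. Suppose that $H_{j,t-h_j}\leq D-Ah_j$ on $E_j$ for every $j$. If $H_{i,t}(y)\geq D$, then
\begin{equation}
\hat b_i^E(y)\leq\beta_i(\zeta,w)+o(1),
\end{equation}
where the error is also uniform in $D$ and $E$.
\end{lemma}

\begin{IEEEproof}
Let $\eta=\frac12(A-\zeta^2/4)\min_j\sigma_j^2>0$. First condition on $Z=z$, and write $u=u_t(z)$. Apply Lemma~\ref{lem:normal}(b) to $G_{t-h_j}$, and then Lemma~\ref{lem:drift}. We can couple $Y_j$ with a standard normal $\xi'$ so that
\begin{multline*}
H_{j,t-h_j}(Y_j)+Ah_j\\ \geq G_t(z)+\sigma_j^2(u^2+A)+u(w_j-\sigma_j\xi')-\varepsilon,
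\end{multline*}
with $\EE\varepsilon^2=o(1)$. Since $u^2+\zeta^2/4\geq\zeta u$, we have $\sigma_j^2(u^2+A)\geq\zeta\sigma_j^2u+2\eta$. The hypothesis on $E_j$ therefore gives, for every $z$,
\begin{multline}\label{eq:inner}
T_j\one_{E_j}(z)\leq o(1)+{}\\ \PP\big(u\,(w_j+\zeta\sigma_j^2-\sigma_j\xi')\leq D-G_t(z)-\eta\big).
\end{multline}

Next condition on $Y_i=y$. By Lemma~\ref{lem:normal}(a), we can couple $Z$ with a standard normal $\xi$ so that
\[
\EE\big|G_t(Z)-H_{i,t}(y)+u_t(Z)(w_i+\sigma_i\xi)\big|=o(1).
\]
As $H_{i,t}(y)\geq D$, outside an event of probability $o(1)$ we have
\[
D-G_t(Z)-\eta<u_t(Z)(w_i+\sigma_i\xi).
\]
Fix such a pair $(Z,\xi)$ and take $z=Z$ in \eqref{eq:inner}. The event there forces both $u>0$ and $w_j+\zeta\sigma_j^2-\sigma_j\xi'<w_i+\sigma_i\xi$. Consequently, for all $j$,
\[
T_j\one_{E_j}(Z)\leq\Phi\Big(\frac{w_i-w_j+\sigma_i\xi}{\sigma_j}-\zeta\sigma_j\Big)+o(1).
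\]
The claim follows because $b_i$ is nondecreasing, bounded and uniformly continuous.
\end{IEEEproof}

\section{Impossibility of Coordination above Capacity}\label{sec:converse}

We first show that a rare activation set loses half of its probability in a bounded number of rounds of elimination. Write $|E|\eqd\sum_i\PP(Y_i\in E_i)$.

By monotonicity and uniform continuity, for each $\eta>0$ there is $C_\eta$ such that, for all $v,v'\in[0,1]^n$,
\begin{equation}\label{eq:cont}
b_i(v)\leq b_i(v')+\eta+C_\eta\sum_j(v_j-v_j')^+ .
\end{equation}
Taking $v'=0$, we see that for any levels $\gamma_i'>b_i(0)$ there is $p\in(0,1)$ such that, for every profile,
\begin{equation}\label{eq:p}
S_i[b_i(v)](y)\geq\gamma_i'\ \Longrightarrow\ S_iv_j(y)\geq p\ \text{ for some }j.
\end{equation}

\begin{proposition}\label{prop:unravel}
Fix $\zeta\geq0$, $w\in\R^n$, $R>\zeta^2$ and levels $\gamma_i'>\beta_i(\zeta,w)$. Given $E$, define $E^0=E$ and
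\begin{equation}
E_i^{r+1}=\big\{y\in E_i^r:\ \hat b_i^{E^r}(y)\geq\gamma_i'\big\}.
\end{equation}
There are $L$ and $m_0$ such that, for all $m\geq m_0$, $d$ and $E$,
\begin{equation}
|E|\leq e^{-Rm}\ \Longrightarrow\ |E^L|\leq\tfrac12|E|.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $\zeta^2/4<A<A'<R/4$. Since $\gamma_i'>b_i(0)$, \eqref{eq:p} applies. We will choose a constant $J$, then a large $s$, and finally $m_0$.

\textit{Step 1: a crude bound.} Let
\[
f_0=\max_jT_j\one_{E_j},\qquad f=\sup_{t\geq0}U_tf_0 .
\]
Then $f$ is radial, $0\leq f\leq1$, and $\|f\|_2\leq C|E|^{1/2}$ by \eqref{eq:nelson}. Put $F_t=U_tf$ for $t\geq0$, and $F_t=f_0$ for $t<0$. The definition of $f$ gives $F_t\geq U_{h_j}F_{t-h_j}$ for all $t\geq0$. We claim that, for $r\geq1$,
\begin{equation}\label{eq:crude}
S_iF_t\geq p^r\ \text{ on }E_i^r\qquad\text{if }t<(r-1)\underline h .
\end{equation}
For $t<0$, and hence for $r=1$, this follows from \eqref{eq:p}. Assume it for $r$, and let $y\in E_i^{r+1}$ and $0\leq t<r\underline h$. By \eqref{eq:p}, some $j$ has $S_iT_j\one_{E_j^r}(y)\geq p$. By Lemma~\ref{lem:OU},
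\[
F_t\geq T_jS_jF_{t-h_j}\geq p^r\,T_j\one_{E_j^r}.
\]
Applying $S_i$ proves \eqref{eq:crude}. With $r_0=\lceil3s/\underline h\rceil+2$, we obtain
\begin{equation}\label{eq:crude2}
S_iU_tf\geq e^{-Cs}\ \text{ on }E_i^{r_0},\qquad0\leq t\leq3s.
\end{equation}

\textit{Step 2: the comparison function.} Use \eqref{eq:G} with
\[
F=\tfrac12\big(f+e^{-RJs}\big).
\]
Then $0\leq\psi_t\leq RJs+\log2$. By \eqref{eq:loggrad}, for $t\geq s$ the function $\sqrt{\psi_t}$ is $1/(2\sqrt s)$-Lipschitz, and
\[
|\nabla\psi_t|^2\leq\Lambda^2\eqd RJ+1.
\]
Since $\Lambda$ does not depend on $s$, Section~\ref{sec:step} applies.

Let $y\in E_i^{r_0}$ and $s\leq t\leq2s$. Draw $Z$ from the posterior given $y$ and run the semigroup for time $s$, obtaining $Z'$. By Lemma~\ref{lem:OU}, the vector of radii of $Z'$ can be realized as a function of a standard normal vector, with Lipschitz constant at most $\sqrt{\kappa_i^2+2s}\leq2\sqrt s$. Thus $Q=\sqrt{\psi_t(Z')}$ is a $1$-Lipschitz function of that vector. It follows that $\operatorname{Var}Q\leq1$ and $\PP(Q\leq\EE Q/2)\leq e^{-(\EE Q)^2/8}$. Together with \eqref{eq:crude2}, this gives
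\[
\tfrac12e^{-Cs}\leq S_iU_{s+t}F(y)=\EE e^{-Q^2}\leq2e^{-(\EE Q)^2/8}.
\]
Since $S_iG_t(y)=\EE Q^2$, there is a constant $C_0$, independent of $J$ and $s$, such that
\begin{equation}\label{eq:base}
S_iG_t\leq C_0s\ \text{ on }E_i^{r_0},\qquad s\leq t\leq2s.
\end{equation}
We now fix $J\geq2$ with $C_0+1+AJ\leq A'J$.

\textit{Step 3: the sharp bound.} Take $s$ and $m$ so large that the bound in Lemma~\ref{lem:step} is below $\gamma_i'$ for all $i$, and $s\geq2\Lambda\|w\|_\infty$. We claim that, for $r\geq0$ and $s\leq t\leq2s+r\underline h$,
\begin{equation}\label{eq:ind}
H_{i,t}\leq(C_0+\tfrac12)s+At\ \text{ on }E_i^{r_0+r}.
\end{equation}
For $t\leq2s$ this follows from \eqref{eq:base}. Assume it for $r$, and let $2s<t\leq2s+(r+1)\underline h$. Every $t-h_j$ lies in $[s,2s+r\underline h]$. So Lemma~\ref{lem:step} applies to $E^{r_0+r}$, with $D$ equal to the right side of \eqref{eq:ind}. It shows that every signal with $H_{i,t}\geq D$ is removed in the next round. This proves \eqref{eq:ind}. With $L=r_0+\lceil Js/\underline h\rceil$, we conclude that
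\[
S_iG_{Js}\leq(C_0+1+AJ)s\leq A'Js\ \text{ on }E_i^L .
\]

\textit{Step 4: hypercontractivity.} By Jensen's inequality, $S_iU_{s+Js}F\geq e^{-A'Js}$ on $E_i^L$. As $A'<R$, it follows that
\[
S_iU_sU_{Js}f\geq e^{-A'Js}\ \text{ on }E_i^L .
\]
Let $q=1+e^{Js/m}$. The operators $S_i$ and $U_s$ contract $L^q$ norms, so Markov's inequality and \eqref{eq:nelson} give
\[
|E^L|\leq n\big(Ce^{A'Js}\big)^q|E|^{q/2}.
\]
Since $q/2-1\geq Js/(2m)$ and $|E|\leq e^{-Rm}$,
\[
|E^L|\leq n\big(Ce^{A'Js}\big)^qe^{-RJs/2}\,|E|.
\]
As $m\to\infty$, the factor multiplying $|E|$ tends to $nC^2e^{-2(R/4-A')Js}$. Fix $s$ large enough that this is less than $1/2$. This fixes $L$, and the result holds for all large $m$.
\end{IEEEproof}

Because $L$ is bounded, the argument tolerates states in which activation is cheap, or even dominant.

\begin{theorem}[Converse]\label{thm:converse}
Let $R>\CC$. There are $M$ and $m_0$, depending only on $R$ and the fixed data, with the following property. For all $m\geq m_0$, all $d$ and all nonnegative costs, every viable profile with $\alpha(\mu)\leq e^{-Rm}$ satisfies
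\begin{equation}
\alpha(\mu)\leq M\sum_i\PP\big(c_i(X)<\gamma_i\big).
\end{equation}
In particular, if $c_i\geq\gamma_i$ for all $i$, then every BNE has either $\alpha(\mu)=0$ or $\alpha(\mu)>e^{-Rm}$.
\end{theorem}

\begin{IEEEproof}
Choose $R'\in(\CC,R)$, and then $\zeta<\sqrt{R'}$, $w$ and $\eta>0$ such that $\beta_i(\zeta,w)<\gamma_i'\eqd\gamma_i-2\eta$ for all $i$. Let $\pi=\sum_i\PP(c_i(X)<\gamma_i)$. We may assume that $\pi<\alpha(\mu)$.

Call $y$ \textit{exceptional} for $i$ if $S_ic_i(y)<\gamma_i-\eta$. Since $c_i\geq0$, such a signal gives the event $\{c_i<\gamma_i\}$ posterior probability at least $\eta/\gamma_i$. By Markov's inequality, the exceptional signals have total probability at most $C\pi$.

Let $E_i=\{\mu_i>0\}$. By viability, every non-exceptional $y\in E_i$ satisfies
\begin{equation}\label{eq:viable}
\hat b_i^E(y)\geq S_i[b_i(v)](y)\geq\gamma_i-\eta .
\end{equation}
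By \eqref{eq:p} and Markov's inequality, $|E|\leq C(\alpha(\mu)+\pi)\leq e^{-R'm}$ for large $m$. Proposition~\ref{prop:unravel} gives $|E|\leq2e_L$, where $e_r\eqd|E|-|E^r|$.

If $y\in E_i^r\setminus E_i^{r+1}$ is non-exceptional, then $\hat b_i^E(y)-\hat b_i^{E^r}(y)\geq\eta$ by \eqref{eq:viable}. Using \eqref{eq:cont} with $\eta/2$, we get
\[
\sum_jS_iT_j\one_{E_j\setminus E_j^r}(y)\geq1/C .
\]
Markov's inequality yields $e_{r+1}\leq e_r+C(\pi+e_r)$. As $e_0=0$ and $L$ is fixed, $\alpha(\mu)\leq|E|\leq2e_L\leq M\pi$.
\end{IEEEproof}

\section{Optimality of Threshold Policies}\label{sec:threshold}

For $d=1$, a \textit{threshold policy} is $\mu_j(y)=\one(y\geq\tau_j)$, with $\tau_j\in\Z_{\geq0}\cup\{\infty\}$. We extend \eqref{eq:beta} to offsets $w_j=\infty$, $j\neq i$, by setting the $j$-th argument of $b_i$ to zero.

\begin{lemma}\label{lem:threshold}
Let $d=1$ and $z_m/(2m)\to\zeta>0$. Consider thresholds with $\kappa_j\sqrt{2\tau_j}-z_m\to w_j$, where $\tau_j=\infty$ if $w_j=\infty$. Let $y_m$ be signals with $\kappa_i\sqrt{2y_m}-z_m\to w_i<\infty$. Given $Y_i=y_m$, the variable $|Z|-z_m$ converges in law to $w_i+\sigma_i\xi$, and
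\begin{equation}
S_i[b_i(v)](y_m)\to\beta_i(\zeta,w).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows from Lemma~\ref{lem:OU}, since $\chi_\nu-\sqrt\nu$ converges in law to $\mathcal{N}(0,1/2)$. Now condition on $|Z|=z_m+t$, with $t$ bounded. The variable $\sqrt{Y_j}-\sqrt{\lambda_jX}$ converges in law to $\mathcal{N}(0,1/4)$. By \eqref{eq:match},
\[
\kappa_j\sqrt{2\lambda_jX}=e^{-h_j/2m}|Z|=z_m+t-\zeta\sigma_j^2+o(1).
\]
Therefore, uniformly for bounded $t$,
\begin{equation}\label{eq:vlimit}
v_j\to\Phi\Big(\frac{t-w_j}{\sigma_j}-\zeta\sigma_j\Big).
\end{equation}
The second claim follows because $b_i$ is bounded and continuous.
\end{IEEEproof}

\begin{lemma}\label{lem:offsets}
If $0\leq\zeta<\zeta^\star$, there is $w\in(-\infty,\infty]^n$, with at least one finite entry, such that $\beta_i(\zeta,w)>\gamma_i$ whenever $w_i<\infty$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:offsets}.
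\end{IEEEproof}

Fix a prohibitive cost $\bar c$, larger than every $\gamma_i$ and every $b_i(1,\ldots,1)$. The game with \textit{opportunity} $\Oc$, a measurable set of states, has costs
\begin{equation}
c_i(x)=\begin{cases}\gamma_i&\text{if }x\in\Oc\\ \bar c&\text{otherwise.}\end{cases}
\end{equation}
If $\gamma_i<b_i(1,\ldots,1)$ for all $i$, omniscient agents have an equilibrium in which they activate exactly on $\Oc$, however rare it is. We can now state the main result.

\begin{theorem}[Coordination Capacity]\label{thm:capacity}
\mbox{}
\begin{enumerate}
\item[(a)] Let $R>\CC$. There is $m_0$ such that, for all $m\geq m_0$, all $d$ and all $\Oc$ with $\PP(X\in\Oc)\leq e^{-Rm}$, the only BNE is that no agent ever activates.
\item[(b)] Let $0<R<\CC$ and $d=1$, and let $\Oc$ be the upper tail of $X$ of probability $e^{-Rm}$. For all large $m$ there is a BNE in threshold policies in which some agent activates, given $\Oc$, with probability at least $\epsilon$. Here $\epsilon>0$ does not depend on $m$.
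\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) If $\mu_i(y)>0$ in a BNE, then the posterior probability of $\Oc$ at $y$ is at least $1-b_i(1,\ldots,1)/\bar c>0$. Hence $\alpha(\mu)\leq Ce^{-Rm}$. Theorem~\ref{thm:converse}, at any rate in $(\CC,R)$, gives $\alpha(\mu)=0$.

(b) Let $\zeta=\sqrt R$, and write $\Oc=\{|Z|\geq z_m\}$. The formula
\[
\PP(|Z|\geq z)=e^{-z^2/4m}\sum_{r<k}\frac{(z^2/4m)^r}{r!}
\]
shows that $z_m/(2m)\to\zeta$, and that for $t\geq0$,
\begin{equation}\label{eq:tail}
\PP\big(|Z|\geq z_m+t\mid\Oc\big)\to e^{-\zeta t}.
\end{equation}
Take $w$ from Lemma~\ref{lem:offsets}. Adding a constant to $w$ does not change $\beta_i$. We may thus assume that every finite $w_i$ is positive and satisfies
\[
\gamma_i+\bar c\,\Phi(-w_i/\sigma_i)<\beta_i(\zeta,w).
\]
Let $\tau_j=\lceil(z_m+w_j)^2/(2\kappa_j^2)\rceil$. By Lemma~\ref{lem:threshold}, for large $m$ we have $\Delta_i(\tau_i)>0$ whenever $\tau_i<\infty$.

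Against any threshold profile, $b_i(v(x))-c_i(x)$ is nondecreasing in $x$. The posterior increases stochastically with $y$, so $\Delta_i$ is nondecreasing. Hence the best response $\one(\Delta_i\geq0)$ is a threshold policy, and it is monotone in the profile. Iterate it from $\tau$. The first step raises no threshold, and so no later step does. The thresholds stop changing after finitely many steps, at a BNE with thresholds at most $\tau$.

Finally, take $i$ with $w_i<\infty$, and $t=w_i+\zeta\sigma_i^2$. By \eqref{eq:vlimit} and \eqref{eq:tail}, agent $i$ activates given $\Oc$ with probability at least $\frac12e^{-\zeta t}-o(1)$.
\end{IEEEproof}

\begin{remark}
The failure in (a) is strategic. For the upper tail at \textit{any} rate $R>0$, Lemma~\ref{lem:threshold} and \eqref{eq:tail} show that, given $\Oc$, an agent reaches any fixed posterior confidence below one in $\Oc$ with probability bounded away from zero. Above capacity it still never activates.
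\end{remark}

\begin{remark}\label{rem:gauss}
The proofs also apply to the Gaussian model $Z\sim\mathcal{N}(0,mI_d)$, $Y_i=Z+\sigma_iW_i$, in which the agents' signals have the same correlations as here. In that model $T_iS_i=U_{h_i}$ holds with $m/2$ in place of $m$ in the definition of $U_t$. Lemma~\ref{lem:normal} holds in Cartesian coordinates, where no central limit theorem is needed, and Lemma~\ref{lem:threshold} holds for thresholds on the posterior mean with $z_m/m\to\zeta$. Theorems~\ref{thm:converse} and~\ref{thm:capacity} follow with capacity $\CC/2$. A Gaussian model fitted to the correlations therefore underestimates the capacity by a factor of two.
\end{remark}

\section{Coordination Efficiency and Multiple Tasks}\label{sec:homog}

\subsection{Coordination efficiency}

We now set incentives aside and ask how well any policy can align agents with $\sigma_i=1$. We drop the index $i$. Let $b:[0,1]\to[0,\infty)$ be continuous and nondecreasing, let $B(t)=\int_0^tb$, and let $\beta$ be as in \eqref{eq:betah}. Define the \textit{efficiency} of a nonzero policy by
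\begin{equation}
\mathcal{E}(\mu)\eqd\frac{\EE\,B(v(X))}{\EE\,\mu(Y)}.
\end{equation}
For $B(t)=t^N$, this is the probability that $N$ agents using $\mu$ all activate, given that the first one does. It measures agreement among the agents, whereas the efficiency in \cite{VT23} measures agreement with an omniscient agent.

\begin{theorem}[Optimal Efficiency]\label{thm:efficiency}
For every $R>0$,
\begin{equation}
\lim_{m\to\infty}\ \sup_{d\geq1}\ \sup_{0<\EE\mu\leq e^{-Rm}}\mathcal{E}(\mu)=\beta(\sqrt R).
\end{equation}
Threshold policies on one sensor with $\EE\mu=e^{-(R+o(1))m}$ satisfy $\mathcal{E}(\mu)\geq\beta(\sqrt R)-o(1)$.
\end{theorem}

\begin{IEEEproof}
For the upper bound we extract a viable policy by maximizing a potential, as in \cite{Ui01}. Fix $\gamma>\beta(\sqrt R)$. The system with $n=1$, benefit $b$ and constant cost $\gamma$ has $\CC<R$. Let
\[
\Psi(\nu)=\EE\,B(T\nu)-\gamma\,\EE\,\nu .
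\]
For $b(t)=gt$ this is, up to a constant, the mean-field potential of \cite{VT25}. It is continuous under pointwise convergence, and
\begin{equation}\label{eq:foc}
\frac{\partial\Psi}{\partial\nu(y)}=\PP(Y=y)\big(S[b(T\nu)](y)-\gamma\big).
\end{equation}
Suppose that $\mathcal{E}(\mu)>\gamma$ and $\EE\mu\leq e^{-Rm}$. Let $\nu$ maximize $\Psi$ on the compact set $\{0\leq\nu\leq\mu\}$. It is nonzero because $\Psi(\mu)>0$, and viable by \eqref{eq:foc}. For large $m$ this contradicts Theorem~\ref{thm:converse}.

For the lower bound, let $d=1$. The count has the law
\begin{equation}\label{eq:NB}
\PP(Y=y)=\binom{y+k-1}{y}\frac{1}{(1+m)^k}\Big(\frac m{1+m}\Big)^y .
\end{equation}
Thus $\PP(Y\geq\tau)=e^{-(R+o(1))m}$ exactly when $\tau/m^2\to R$. Beyond such a $\tau$, consecutive probabilities have ratio at most $1-1/(2m)$ for large $m$. So a fraction $1-o(1)$ of the tail lies in $[\tau,\tau+m^{3/2}]$. Let $v^y=\PP(Y\geq y\mid X)$. Since $B$ is convex,
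\[
\EE\,B(v^y)-\EE\,B(v^{y+1})\geq\PP(Y=y)\,S[b(v^{y+1})](y)\geq0 .
\]
Lemma~\ref{lem:threshold}, with $z_m=\kappa\sqrt{2y}$, gives $S[b(v^{y+1})](y)\to\beta(\sqrt R)$ uniformly on that interval. Summing over $y\geq\tau$ completes the proof.
\end{IEEEproof}

In particular, the best conditional probability of unanimity among $N$ agents tends to $N\,\EE[\Phi(\xi-\sqrt R)^{N-1}]$. For two agents this equals $2\Phi(-\sqrt{R/2})$.

\subsection{Multiple tasks}

Suppose there are $K$ tasks, and each agent activates at most one. Task $\ell$ gives agent $i$ the benefit $b_i(v^{(\ell)})$ at cost $\gamma_i$, where $v^{(\ell)}$ lists the agents' probabilities of choosing $\ell$ given the state. In a BNE, every option chosen at a signal, including inaction, maximizes the expected utility at that signal.

\begin{theorem}[Number of Tasks]\label{thm:tasks}
\mbox{}
\begin{enumerate}
\item[(a)] Let $R>\CC$. There is $m_0$ such that, for all $m\geq m_0$, $d$ and $K$, every BNE uses at most $ne^{Rm}$ tasks with positive probability.
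\item[(b)] Let the system be homogeneous, $0<R<\CC$ and $d=K=\lfloor e^{Rm}\rfloor$. For all large $m$ there is a BNE in which each agent chooses each task with probability at least $\epsilon/K$, where $\epsilon>0$ does not depend on $m$. In it, an active agent chooses a task with the largest count.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The probabilities of choosing a given task form a viable profile of the single-task game. By Theorem~\ref{thm:converse}, each task in use has $\alpha>e^{-Rm}$. These numbers sum to at most $n$.

(b) Let $\nu:\Z_{\geq0}^K\to[0,1]$ be invariant under permutations. Let every agent activate with probability $\nu(y)$, and then choose uniformly among the largest coordinates of $y$. Write $\mu^{(\ell)}$, $v^{(\ell)}$ and $\Delta^{(\ell)}$ for the resulting quantities for task $\ell$, which are now common to all agents. We first show that
\begin{equation}\label{eq:order}
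y_1\geq y_2\ \Longrightarrow\ \Delta^{(1)}(y)\geq\Delta^{(2)}(y).
\end{equation}
Let a prime exchange the first two coordinates, and let $\varphi$ denote joint and conditional densities. We have $\varphi(x',y)=\varphi(x,y')$ and $v^{(2)}(x)=v^{(1)}(x')$. If $x_1\geq x_2$ and $y_1\geq y_2$, the Poisson likelihood gives $\varphi(x,y)\geq\varphi(x,y')$. Since $\mu^{(1)}$ vanishes unless $y_1\geq y_2$, for $x_1\geq x_2$ we get
\[
v^{(1)}(x)-v^{(2)}(x)=\sum_y\mu^{(1)}(y)\big[\varphi(y|x)-\varphi(y'|x)\big]\geq0 .
\]
Now \eqref{eq:order} follows, because $\PP(Y=y)(\Delta^{(1)}-\Delta^{(2)})(y)$ equals
\[
\int_{x_1>x_2}\big[b(v^{(1)})-b(v^{(2)})\big]\big[\varphi(x,y)-\varphi(x,y')\big]dx .
\]
By symmetry, the tasks with the largest count are the best ones.

Let $\nu^\star$ maximize $\Psi(\nu)=\sum_\ell\EE\,B(v^{(\ell)})-\gamma\,\EE\,\nu$ over invariant $\nu$. As in \eqref{eq:foc}, the derivative in the value of $\nu$ on the orbit of $y$ is the probability of that orbit times $\max_\ell\Delta^{(\ell)}(y)$. Hence $\nu^\star$ defines a BNE.

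To bound $\Psi(\nu^\star)$, we use activation sets with small overlaps, as in \cite{BM11}. Fix $\eta>0$ with $\beta(\sqrt R)-\gamma-b(1)\eta>0$. Let $\tau$ be the least integer with $a\eqd\PP(Y_1\geq\tau)\leq\eta/K$, where $Y_1$ now denotes the first count. By \eqref{eq:NB}, consecutive tails have ratio at least $m/(m+1)$, so $Ka\to\eta$. Take $\nu=\one(\max_\ell y_\ell\geq\tau)$. Then $\mu^{(\ell)}$ differs from $\one(y_\ell\geq\tau)$ only when $y_\ell$ and another count both reach $\tau$. This has probability at most $\eta a$. Since $B$ is $b(1)$-Lipschitz, Theorem~\ref{thm:efficiency} gives
\[
b(1)\,\EE\nu^\star\geq\Psi(\nu^\star)\geq Ka\big(\beta(\sqrt R)-b(1)\eta-\gamma-o(1)\big).
\]
So $\EE\nu^\star$ is bounded away from zero. By symmetry, each task has probability $\EE\nu^\star/K$.
\end{IEEEproof}

\subsection{Numerical Examples}\label{sec:numerics}

Consider one infinite population with $b(t)=gt$ and constant cost $0<\gamma<g$. Its capacity is $\CC=2[\Phi^{-1}(\min\{\gamma/g,1/2\})]^2$. A team that can commit to a policy needs only a nonnegative average utility $g\,\EE v^2-\gamma\,\EE\mu$. By Theorem~\ref{thm:efficiency} with $B(t)=t^2$, its critical rate is
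\begin{equation}
\CC_{\mathrm{team}}=2\big[\Phi^{-1}\big(\gamma/(2g)\big)\big]^2 .
\end{equation}
Selfish behavior thus has exactly the effect of halving the gain. Table~\ref{tab:values} evaluates both rates. Since $\CC_{\mathrm{team}}>\CC$, a bound on average agreement alone cannot give Theorem~\ref{thm:converse}.

\begin{table}[t]
\centering
\caption{Critical rates, in nats per unit of $m$, for an infinite population with a linear benefit}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\gamma/g$ & 0.01 & 0.10 & 0.25 & 0.40 & 0.50 & 0.75\\ \hline\hline
$\CC$ & 10.82 & 3.28 & 0.91 & 0.13 & 0 & 0\\ \hline
$\CC_{\mathrm{team}}$ & 13.27 & 5.41 & 2.65 & 1.42 & 0.91 & 0.20\\ \hline
\end{tabular}
\end{table}

\section{Implications for Quorum Sensing}\label{sec:QS}

In the interpretation of \cite{VT25}, a count is the number of autoinducer molecules detected by a cell. The $d$ sensors then represent signaling circuits that track independent features of the environment. Suppose that $\CC>0$, and that a costly gene is useful only under conditions of small probability $\pi$. By Theorem~\ref{thm:capacity}, a colony of selfish cells can express it in equilibrium only if, to leading order, the mean count per circuit is at least
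\begin{equation}
k\log(1/\pi)/\CC .
\end{equation}
Adding circuits of the same quality, or combining them through more complex regulation, does not lower this requirement. When the condition is a high colony density, one circuit with a threshold response meets it. In this sense threshold regulation is optimal among all decision rules. These conclusions concern the static model, in which the signals do not depend on the actions.

\section{Conclusions and Future Work}\label{sec:end}

In the regime of large counts, Global Games with Gamma priors and Poisson observations have a sharp limit on the rarity of coordinated actions. The limit holds for any number of sensors and is attained by threshold policies. For homogeneous agents it also determines the number of sustainable tasks, and the Laplacian criterion is the condition for it to be positive.

Several questions remain. Our results are asymptotic, and we give no explicit value of $m_0$. When $\CC=0$, they show only that the number of tasks is subexponential in $m$. We proved the lower bound on the number of tasks only for homogeneous systems. Finally, Lemma~\ref{lem:OU} depends on conjugacy and on independent components, so correlated states and other priors need a new argument.

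\appendices

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

\begin{IEEEproof}
Write $G$ as a function $\hat G$ of the vector of radii $\rho$. Then $|\nabla\hat G|=u$ and $\|\nabla^2\hat G\|_F\leq\delta$. Since $2k\geq2$, each block has a unit direction orthogonal to $z_\ell$. The second derivative of $G$ in that direction is $\partial_\ell\hat G/\rho_\ell$. Therefore, when all radii are positive,
\begin{equation}\label{eq:tangent}
\sum_\ell\big(\partial_\ell\hat G/\rho_\ell\big)^2\leq\delta^2 .
\end{equation}

In case (a), draw $\rho$ from the posterior given $y$. In case (b), draw $Y_i$ given $z$, and then draw $\rho$ from the posterior given $Y_i$. By Lemma~\ref{lem:OU}, in both cases the $\rho_\ell$ are independent, and each is distributed as the norm of a Gaussian vector with covariance $\kappa_i^2I$. So $\rho$ satisfies the Poincar\'e inequality with constant $\kappa_i^2$. Let $a=\EE\nabla\hat G(\rho)$. Applying the inequality first to each $\partial_\ell\hat G$, and then to $\hat G-a\cdot\rho$, gives
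\begin{equation}\label{eq:poincare}
\EE|\nabla\hat G-a|^2\leq\kappa_i^2\delta^2,\quad\operatorname{Var}(\hat G-a\cdot\rho)\leq\kappa_i^4\delta^2 .
\end{equation}
By \eqref{eq:tangent} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:low}
\sum_\ell a_\ell^2/\EE\rho_\ell^2\leq\delta^2 .
\end{equation}

\textit{The slopes.} By \eqref{eq:poincare}, $u(\rho)$ is within $\kappa_i\delta$ of $|a|$ in $L^2$. The same holds for its mean and, in (b), for its conditional mean $S_iu(Y_i)$. In (a), the mean is $\bar u$. In (b), it is $U_{h_i}u(z)$. This is within $\kappa_i\delta$ of $|U_{h_i}\nabla G(z)|=e^{h_i/2m}\tilde u$, by the Poincar\'e inequality in $\R^{2kd}$. This proves the claims about $u$, and lets us replace $\bar u$ and $\tilde u$ by $|a|$.

\textit{The fluctuations.} Let $V_\ell=\rho_\ell-\EE\rho_\ell$ in (a), and $V_\ell=\EE[\rho_\ell\mid Y_{i\ell}]-\EE\rho_\ell$ in (b). By \eqref{eq:poincare}, after conditioning on $Y_i$ in (b), the centered variable in the statement is within $\kappa_i^2\delta$ of $\sum_\ell a_\ell V_\ell$ in $L^2$. The $V_\ell$ are independent and centered. By Gaussian concentration, their fourth moments are uniformly bounded.

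We claim that $W_2(V_\ell,\sigma_i\xi)\to0$ as $m\to\infty$ and $\EE\rho_\ell^2\to\infty$. By the moment bound, it suffices to prove convergence in law up to an additive constant. In (a), $\EE\rho_\ell^2=2\kappa_i^2(k+y_\ell)$, so $y_\ell\to\infty$, and we use that $\chi_\nu-\sqrt\nu$ tends to $\mathcal{N}(0,1/2)$. In (b), $\EE\rho_\ell^2=2\kappa_i^2(k+\lambda_ix_\ell)$, so $\lambda_ix_\ell\to\infty$. We then use that $\EE\chi_\nu=\sqrt\nu+o(1)$ and that $\sqrt{k+Y_{i\ell}}-\sqrt{\lambda_ix_\ell}$ tends to $\mathcal{N}(0,1/4)$. In both cases the limiting variance is $\lim\kappa_i^2/2=\sigma_i^2$.

Given $\eta>0$, choose $M$ such that $W_2(V_\ell,\sigma_i\xi)\leq\eta$ whenever $m\geq M$ and $\EE\rho_\ell^2\geq M$. Couple each $V_\ell$ optimally with a normal variable, independently over $\ell$. The coupling errors are independent and centered. Hence, for $m\geq M$,
\begin{align*}
W_2^2\Big(\sum_\ell a_\ell V_\ell,\ \sigma_i|a|\xi\Big)
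&\leq\eta^2\Lambda^2+C\sum_{\ell:\,\EE\rho_\ell^2<M}a_\ell^2\\
&\leq\eta^2\Lambda^2+CM\delta^2,
\end{align*}
where the last step uses \eqref{eq:low}. Let $\delta\to0$, and then $\eta\to0$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:offsets}}\label{app:offsets}

\begin{IEEEproof}
Fix $\zeta'\in(\zeta,\zeta^\star)$. For $x$ in the probability simplex of $\R^n$, put $w_j=-\log x_j$ and
\[
F_i(x)=x_i\exp\big(\beta_i(\zeta',w)-\gamma_i\big),
\]
with $F_i(x)=0$ if $x_i=0$. The map $F$ is continuous, because $\beta_i$ is bounded, and is continuous where $x_i>0$. For $\epsilon>0$, apply Brouwer's theorem to the normalization of $F+\epsilon(1,\ldots,1)$. We obtain a point $x^\epsilon$ with positive entries and a number $\nu$ such that
\[
F_i(x^\epsilon)+\epsilon=\nu x_i^\epsilon\quad\text{for all }i.
\]
As $\zeta'<\zeta^\star$, some $i$ has $\beta_i\geq\gamma_i$ at this point, and so $\nu\geq1$. A limit point $x$ of $x^\epsilon$ as $\epsilon\to0$ therefore satisfies $F_i(x)\geq x_i$ for all $i$. For the corresponding $w$, we have $\beta_i(\zeta',w)\geq\gamma_i$ whenever $w_i<\infty$.

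Fix such an $i$, and let $\varphi(\xi)$ be the integrand of \eqref{eq:beta} at $(\zeta',w)$. It is continuous and nondecreasing. It is not constant, since it tends to $b_i(0)<\gamma_i$ at $-\infty$. The integrand at $(\zeta,w)$ is at least $\varphi(\xi+e)$, where $e=(\zeta'-\zeta)\min_j\sigma_j^2/\sigma_i>0$. Hence
\[
\beta_i(\zeta,w)\geq\EE\varphi(\xi+e)>\EE\varphi(\xi)\geq\gamma_i .
\]
\end{IEEEproof}

\end{document}
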